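# Sharp Regret Bounds for Episodic Markovian Decision Processes with Bandit Information

Claude

*Autonomous unpublished manuscript*

## Introduction

Consider a dispatcher who sends one parcel a day through a network with $L$ stages. At each stage the dispatcher selects a carrier, which takes the parcel to a random depot of the next stage. Prices change arbitrarily from day to day, and the dispatcher sees only the prices actually paid. This is online learning in an episodic loop-free Markovian Decision Process (MDP) with bandit information. We write $S$ for the number of non-terminal states, $A$ for the number of actions and $T$ for the number of episodes. The transitions are known.

The problem was introduced by Neu et al. (2010). Zimin (2013, Theorem 2.3) applied the Proximal Point Algorithm to it and bounded the expected regret by $\mathcal O(L\sqrt{SAT\ln(SA)})$. Zimin and Neu (2013) improved this to $\mathcal O(\sqrt{LSAT\ln(SA/L)})$.

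The logarithm can be removed with the square-root potential of Audibert and Bubeck (2010). The semi-bandit analysis of Audibert et al. (2014) carries over to MDPs and gives $2\sqrt{2LSAT}$, and Jin and Luo (2020) used a related potential in MDPs. For a single state, Zimmert and Lattimore (2019) obtained the leading constant $\sqrt2$.

Bounds that hold with probability $1-\delta$ can be obtained by implicit exploration (Kocák et al. (2014); Neu (2015)). The best such bound known to us is $\mathcal O(\sqrt{LSAT\ln(SA/\delta)})$, which follows by specializing the analysis of Jin et al. (2020) to known transitions. For a single state, Gerchinovitz and Lattimore (2016) showed that the factor $\ln(1/\delta)$ is needed. Bacchiocchi et al. (2026) showed the same for $\ln A$ against adaptive environments.

We sharpen the bandit theorem of Zimin (2013) in two ways.

First, we determine the worst-case regret at confidence $1-\delta$ up to absolute constants (Theorems 2.1 and 2.2). Against oblivious environments, which are those considered by Zimin, its order is

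$$\sqrt{ST\Big(LA+(L+A)\ln\frac1\delta\Big)}.\tag{1}$$

Against adaptive environments its order is

$$\sqrt{ST\Big(LA\ln A+L\ln\frac SL+(L+A)\ln\frac1\delta\Big)}.\tag{2}$$

Thus the coefficient of $\ln(1/\delta)$ is the sum $L+A$, where the earlier bound has the product $LA$. In particular, against oblivious environments the order $\sqrt{LSAT}$ can be attained with probability $1-e^{-\min\{L,A\}}$. The lower bounds hold for $2L\le S\le A^{L/2}$, small $\delta$, and $T$ at least of order $SA\ln(SA/\delta)$.

Second, we bound the minimax expected regret $V_T$ of *each individual* MDP from both sides (Theorems 3.1 and 3.2). Let $\Gamma$ be the maximum of $\sum_{x,a}\sqrt{q(x,a)}$ over the occupancy measures $q$ of the MDP. Then

$$\big(\Gamma-\sqrt{LS}\big)\sqrt T-25(SA)^{9/7}T^{3/7}\;\le\;V_T\;\le\;\Gamma\sqrt T\;\le\;\sqrt{LSAT}.\tag{3}$$

When $A$ is large compared with the average layer size $S/L$, this identifies the leading constant for every transition function. The upper bound holds for both kinds of environments. The lower bound in (3) uses adaptive ones.

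Chapter 1 sets up the problem and the algorithm. Chapter 2 proves (1) and (2), and Chapter 3 proves (3).

# Chapter 1. Proximal Point Algorithm in episodic problems

## 1.1 The problem description

**Definition 1.1** (Episodic loop-free MDP). The states are divided into layers $\mathcal X_0=\{x_0\},\mathcal X_1,\dots,\mathcal X_L=\{x_L\}$. In each state $x\in\mathcal X_k$ with $k<L$ there are $A$ actions. Action $a$ leads to a state of $\mathcal X_{k+1}$ drawn from a known distribution $P(\cdot|x,a)$.

We delete the states that no policy can reach. There remain $S\ge L$ non-terminal states and $d=SA$ state-action pairs. A pair is often denoted by a single letter $i$.

In episode $t$ the learner picks a stationary stochastic policy $\pi_t$ and follows it from $x_0$ to $x_L$. Let $\mathbf I_t\in\{0,1\}^d$ indicate the visited pairs. The learner suffers $\langle\mathbf I_t,\ell_t\rangle$, where $\ell_t\in[0,1]^d$, and after the episode it observes $\ell_t$ on the visited pairs.

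The history $\mathbf h_t$ consists of the policies, trajectories and observed losses of the first $t$ episodes. A learner specifies the distribution of $\pi_t$ given $\mathbf h_{t-1}$. An *adaptive* environment specifies $\ell_t$ as a function of $\mathbf h_{t-1}$. It is *oblivious* if these functions are constant. Our lower bounds use random environments, and a deterministic one is then obtained by fixing the environment's random choices.

Let $q^\pi(i)$ be the probability that policy $\pi$ visits pair $i$. We define

$$\mathbf R_T(\pi)=\sum_{t=1}^T\langle\mathbf I_t-q^\pi,\ell_t\rangle,\qquad\mathbf R_T=\max_\pi\mathbf R_T(\pi).$$

For an oblivious environment, $\mathbb E[\mathbf R_T(\pi)]$ is the quantity bounded in Zimin (2013, Theorem 2.3). Following Audibert et al. (2014), the minimax expected regret, also called the minimax pseudo-regret, is

$$V_T=\inf_{\text{learners}}\ \sup_{\text{adaptive environments}}\ \max_\pi\ \mathbb E[\mathbf R_T(\pi)].$$

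## 1.2 Occupancy measures

The vectors $q^\pi$ are called occupancy measures. They form the polytope $\Theta$ of all $q\ge0$ satisfying the $S$ linear equations

$$\sum_aq(x,a)=\mathbb I[x=x_0]+\sum_{x',a'}P(x|x',a')q(x',a'),\qquad x\ne x_L.\tag{1.1}$$

Indeed, induction over the layers shows that $q\in\Theta$ is generated by the policy $\pi(a|x)\propto q(x,a)$. Each $q\in\Theta$ has mass one on every non-terminal layer.

**Definition 1.2.** Let $\Psi(q)=\sum_i\sqrt{q(i)}$ and $\Gamma=\max_{q\in\Theta}\Psi(q)$.

**Proposition 1.1.** $L\sqrt A\le\Gamma\le\sqrt{LSA}\le d$.

*Proof.* The upper bounds follow from the Cauchy–Schwarz inequality and $L\le d$. If the uniform policy visits $x$ with probability $\mu(x)$, its occupancy measure has $\Psi=\sqrt A\sum_x\sqrt{\mu(x)}\ge L\sqrt A$. □

## 1.3 The square-root potential

For $u\ge0$ and strictly positive $q$, put

$$F(u,q)=\frac12\sum_i\Big(\frac{u(i)}{\sqrt{q(i)}}+\sqrt{q(i)}\Big).$$

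The Bregman divergence of $-\Psi$ is $D(u,q)=F(u,q)-\Psi(u)$. Both of our learners are instances of the Proximal Point Algorithm with this divergence.

> **Algorithm 1: Proximal Point Algorithm with the square-root potential**
>
> **Parameters:** step sizes $\eta_t$ and a rule for the estimates $\hat\ell_t$.
>
> Compute $q_1=\operatorname{argmax}_{q\in\Theta}\Psi(q)$. For $t=1,\dots,T$:
>
> 1. Follow the policy $\pi_t(a|x)\propto q_t(x,a)$ and compute $\hat\ell_t$.
> 2. Define $\tilde q_{t+1}$ by $\tilde q_{t+1}(i)^{-1/2}=q_t(i)^{-1/2}+2\eta_t\hat\ell_t(i)$.
> 3. Compute $q_{t+1}=\operatorname{argmin}_{q\in\Theta}D(q,\tilde q_{t+1})$.

Step 3 is a convex program. The right-hand side in step 2 will always be positive.

**Proposition 1.2.** *The vectors $q_t$ are strictly positive. For every $u\in\Theta$,*

$$F(u,q_1)\le\Gamma,\qquad F(u,q_{t+1})\le F(u,\tilde q_{t+1}).$$

*Proof.* The uniform policy gives a strictly positive point of $\Theta$, and the square root has infinite slope at zero. Hence the optimizers are strictly positive.

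The optimality condition for $q_1$ is $\sum_i(u(i)-q_1(i))/\sqrt{q_1(i)}\le0$, which gives the first inequality. For the second, write $q=q_{t+1}$ and $\tilde q=\tilde q_{t+1}$. The optimality condition $\langle u-q,\tilde q^{-1/2}-q^{-1/2}\rangle\ge0$ rearranges to $F(u,\tilde q)-F(u,q)\ge D(q,\tilde q)\ge0$. □

# Chapter 2. Regret with high probability

An importance-weighted estimate has two sources of noise: the state that is reached and the action drawn there. The first can be strongly correlated across layers, but it involves only $S$ coordinates. The second involves $SA$ coordinates, but it is fresh in each layer. We control the two separately.

## 2.1 Two-level implicit exploration

Let $\mu_t(x)=\sum_aq_t(x,a)$ and $\mathbf I_t(x)=\sum_a\mathbf I_t(x,a)$. For $\gamma,\kappa>0$ define

$$\hat\ell_t(x,a)=\frac{\ell_t(x,a)\mathbf I_t(x,a)}{(\mu_t(x)+\kappa)\pi_t(a|x)+\gamma},\qquad\bar\ell_t(x,a)=\frac{\ell_t(x,a)\mathbf I_t(x)}{\mu_t(x)+\kappa}.\tag{2.1}$$

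The learner uses $\hat\ell_t$, while $\bar\ell_t$ appears only in the analysis. We write $\langle\cdot,\cdot\rangle_k$ for the inner product restricted to layer $k$. The next lemma applies the argument of Neu (2015) once to the actions and once to the states.

**Lemma 2.1.** *Let $\alpha_t\ge0$ be determined by $\mathbf h_{t-1}$, with $\sum_a\alpha_t(x,a)\le1$ for all $x$. Then, for every layer $k$,*

$$\mathbb E\exp\Big(\gamma\sum_t\langle\alpha_t,\hat\ell_t-\bar\ell_t\rangle\Big)\le1,\qquad\mathbb E\exp\Big(\kappa\sum_t\langle\alpha_t,\bar\ell_t-\ell_t\rangle_k\Big)\le1.$$

*Proof.* Let $J$ have a strictly positive distribution $\nu$, and let $0\le z_j\le c$ for all $j$. The inequality $y/(1+y)\le\ln(1+y)$ gives

$$\mathbb E\exp\frac{z_J}{\nu(J)+c}\le\mathbb E\Big[1+\frac{z_J}{\nu(J)}\Big]\le\exp\sum_jz_j.\tag{2.2}$$

Condition on everything up to the arrival at a state $x$ of layer $k$ in episode $t$. Apply (2.2) with $\nu=\pi_t(\cdot|x)$, $c=\gamma/(\mu_t(x)+\kappa)$ and $z_a=c\,\alpha_t(x,a)\ell_t(x,a)$. It shows that $\exp(\gamma\langle\alpha_t,\hat\ell_t-\bar\ell_t\rangle_k)$ has conditional expectation at most one. Successive conditioning over all layers and episodes proves the first claim.

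Next condition on $\mathbf h_{t-1}$. Apply (2.2) with $\nu=\mu_t$ on layer $k$, $c=\kappa$ and $z_x=\kappa\sum_a\alpha_t(x,a)\ell_t(x,a)$. Successive conditioning over the episodes proves the second claim. □

**Corollary 2.1.** *For such $\alpha_t$ and any $\lambda>0$, with probability at least $1-2e^{-\lambda}$,*

$$\sum_t\langle\alpha_t,\hat\ell_t-\ell_t\rangle\le\frac\lambda\gamma+\frac{L\lambda}\kappa.$$

*Proof.* Hölder's inequality over the $L$ layers gives $\mathbb E\exp(\frac\kappa L\sum_t\langle\alpha_t,\bar\ell_t-\ell_t\rangle)\le1$. Apply Markov's inequality to this and to the first claim of Lemma 2.1. □

In an adaptive environment the best policy is random, so we also need a uniform bound. We average over trajectories for the action noise and take a union over pairs for the state noise.

**Lemma 2.2.** *With probability at least $1-2e^{-\lambda}$, all $u\in\Theta$ satisfy*

$$\sum_t\langle u,\hat\ell_t-\ell_t\rangle\le\frac{L\ln A+\lambda}\gamma+\frac{L(\ln(d/L)+\lambda)}\kappa.$$

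*Proof.* Put $X=\sum_t(\hat\ell_t-\bar\ell_t)$ and $Y=\sum_t(\bar\ell_t-\ell_t)$. Identify a trajectory $\tau$ with its indicator vector, and let $p(\tau)$ be its probability under the uniform policy. Under any other policy its probability is at most $A^Lp(\tau)$. By Jensen's inequality,

$$\max_{u\in\Theta}e^{\gamma\langle u,X\rangle}\le A^L\sum_\tau p(\tau)e^{\gamma\langle\tau,X\rangle}.$$

By Lemma 2.1 the right-hand side has expectation at most $A^L$.

Let $Y_k^*$ be the largest coordinate of $Y$ in layer $k$. Then $\langle u,Y\rangle\le\sum_kY_k^*$. Lemma 2.1, applied to single pairs, gives $\mathbb Ee^{\kappa Y_k^*}\le A|\mathcal X_k|$. By Hölder's inequality and the inequality of arithmetic and geometric means,

$$\mathbb E\max_{u\in\Theta}e^{\kappa\langle u,Y\rangle/L}\le\prod_{k<L}(A|\mathcal X_k|)^{1/L}\le\frac dL.$$

Two applications of Markov's inequality finish the proof. □

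## 2.2 Analysis of the algorithm

**Lemma 2.3.** *With the estimates (2.1) and a constant step size $\eta$, all $u\in\Theta$ satisfy*

$$\sum_t\langle q_t-u,\hat\ell_t\rangle\le\frac\Gamma\eta+2\eta\sum_t\langle\sqrt{q_t},\hat\ell_t\rangle.$$

*Proof.* In each coordinate, $\sqrt{\tilde q_{t+1}}=\sqrt{q_t}/(1+y)$ with $y=2\eta\sqrt{q_t}\hat\ell_t\ge0$. Since $1/(1+y)\le1-y+y^2$,

$$F(u,\tilde q_{t+1})\le F(u,q_t)-\eta\langle q_t-u,\hat\ell_t\rangle+2\eta^2\sum_iq_t(i)^{3/2}\hat\ell_t(i)^2.$$

Now use $q_t(i)\hat\ell_t(i)\le1$, sum over $t$, and apply Proposition 1.2 and $F\ge0$. □

**Theorem 2.1.** *Let $\delta\in(0,1)$, $\lambda=\ln(5/\delta)$ and $b_1,b_2\ge0$. Run Algorithm 1 with the estimates (2.1) and*

$$\eta_t=\frac1{2\sqrt T},\qquad\gamma=\sqrt{\frac{b_1+2\lambda}{SAT}},\qquad\kappa=\sqrt{\frac{L(b_2+2\lambda)}{ST}}.$$

*Put*

$$\mathcal B=3\Gamma\sqrt T+2\sqrt{SAT(b_1+2\lambda)}+3\sqrt{LST(b_2+2\lambda)}.$$

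*Then the following hold in every adaptive environment.*

1. *If $b_1=b_2=0$, then $\mathbb P[\mathbf R_T(\pi)>\mathcal B]\le\delta$ for each fixed $\pi$. In an oblivious environment this gives $\mathbb P[\mathbf R_T>\mathcal B]\le\delta$.*
2. *If $b_1=L\ln A$ and $b_2=\ln(d/L)$, then $\mathbb P[\mathbf R_T>\mathcal B]\le\delta$.*

*Proof.* If $T<A$, then $\mathbf R_T\le LT\le\Gamma\sqrt T$ by Proposition 1.1. So assume $T\ge A$. With $u=q^\pi$,

$$\mathbf R_T(\pi)=\sum_t\big(\langle\mathbf I_t,\ell_t\rangle-\langle q_t,\hat\ell_t\rangle\big)+\sum_t\langle q_t-u,\hat\ell_t\rangle+\sum_t\langle u,\hat\ell_t-\ell_t\rangle.$$

Each term of the first sum equals

$$\sum_{x,a}\mathbf I_t(x,a)\ell_t(x,a)\frac{\gamma+\kappa\pi_t(a|x)}{q_t(x,a)+\gamma+\kappa\pi_t(a|x)}.$$

It lies in $[0,L]$ and has conditional mean at most $\gamma d+\kappa S$. By the Hoeffding–Azuma inequality, the first sum is at most $T(\gamma d+\kappa S)+L\sqrt{T\lambda/2}$, except with probability $e^{-\lambda}$.

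By Lemma 2.3, the second sum is at most $2\Gamma\sqrt T+\sum_t\langle\alpha_t,\hat\ell_t\rangle$, where $\alpha_t=\sqrt{q_t/T}$. We have $\sum_a\alpha_t(x,a)\le\sqrt{A/T}\le1$ and $\sum_t\langle\alpha_t,\ell_t\rangle\le\Gamma\sqrt T$. By Corollary 2.1, the second sum is at most $3\Gamma\sqrt T+\lambda/\gamma+L\lambda/\kappa$ for all $u$, except with probability $2e^{-\lambda}$.

The third sum is at most $(b_1+\lambda)/\gamma+L(b_2+\lambda)/\kappa$, except with probability $2e^{-\lambda}$. In the first case this is Corollary 2.1 with $\alpha_t=u$. In the second case it holds for all $u$ at once by Lemma 2.2.

Add the three bounds, substitute $\gamma$ and $\kappa$, and use $L\le S$. □

For $A\ge2$, Proposition 1.1 shows that the two bounds are at most constant multiples of (1) and (2).

## 2.3 Lower bounds

We first study an auxiliary game.

**Definition 2.1** ($(m,N,K)$-game). There are $m$ groups of $N$ contexts, and each context has $K\ge2$ arms. In each episode, and for each group in turn, a uniformly random context of that group is shown. The learner plays an arm and sees its loss. The regret $\mathbf R_T$ is the learner's total loss minus

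$$\min_\sigma\frac1N\sum_t\sum_x\ell_t(x,\sigma(x)),$$

where $\sigma$ ranges over the maps from contexts to arms.

For $m=N=1$ this is the $K$-armed bandit. In the next lemma, part 1 follows the method of Auer et al. (2002), and part 2 is due to Gerchinovitz and Lattimore (2016). Part 3 is a many-context form of the lower bound of Bacchiocchi et al. (2026). We prove all three with one construction.

**Lemma 2.4.** *There are absolute constants $c,C>0$ such that the following hold for every learner and every $\delta\le1/400$.*

1. *If $T\ge CNK$, some oblivious environment gives $\mathbb P[\mathbf R_T\ge cm\sqrt{NKT}]\ge\delta$.*
2. *If $m=N=1$ and $T\ge CK\ln(1/\delta)$, some oblivious environment gives $\mathbb P[\mathbf R_T\ge c\sqrt{KT\ln(1/\delta)}]\ge\delta$.*
3. *If $T\ge CNK\ln K$, some adaptive environment gives $\mathbb P[\mathbf R_T\ge cm\sqrt{NKT\ln K}]\ge\delta$.*

*Proof.* Some context-arm pairs will be *marked*. Let $U_{t,k}$ be independent and uniform on $[0,1]$, and let $B_{t,k}=\mathbb I[\frac12-\Delta<U_{t,k}\le\frac12]$. For $x$ in group $k$ put

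$$\ell_t(x,a)=\mathbb I[U_{t,k}\le\tfrac12]-B_{t,k}\,\mathbb I[(x,a)\text{ is marked in episode }t].$$

The losses are Bernoulli, with mean $\frac12-\Delta$ on marked pairs and $\frac12$ elsewhere. The first term cancels in the regret. In each part a large $C$ ensures $\Delta\le1/4$, and hence $1-4\Delta^2\ge e^{-8\Delta^2}$.

In parts 1 and 2, one arm of each context is marked permanently. Let $W$ be the number of plays of unmarked pairs. The regret is the sum of the $B_{t,k}$ over these plays. Each $B_{t,k}$ is independent of the marks and of everything up to and including the choice of that play. The Chernoff bound therefore gives

$$\mathbb P[\mathbf R_T\ge\Delta w/2]\ge\mathbb P[W\ge w]-e^{-\Delta w/8}.\tag{2.3}$$

*Part 1.* Choose the marked arms uniformly and independently, and take $\Delta=\frac18\sqrt{NK/T}$. Fix a context $x$. Let $\mathbb P_j$ be the joint law of the other marks and the play when arm $j$ is marked at $x$. Let $\mathbb P_0$ be this law when no arm is marked at $x$.

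By the chain rule, $\mathrm{KL}(\mathbb P_0\|\mathbb P_j)$ is at most $4\Delta^2$ times the expected number of plays of $(x,j)$ under $\mathbb P_0$. Its average over $j$ is at most $4\Delta^2T/(NK)=1/16$. By Pinsker's inequality, the average total variation distance is at most $1/4$.

Consequently, in any episode, the arm that the learner would play at $x$ is marked with probability at most $1/K+1/4\le3/4$. Thus $\mathbb EW\ge mT/4$. Since $W\le mT$, we get $\mathbb P[W\ge mT/8]\ge1/8$. For large $C$, (2.3) gives $\mathbb P[\mathbf R_T\ge\Delta mT/16]\ge1/16$.

*Part 2.* Take $\Delta=\sqrt{K\ln(1/\delta)/(24T)}$ and $n=\lfloor3T/(2K)\rfloor$. Mark an arm $j$ whose expected number of plays under $\mathbb P_0$ is at most $T/K$. Let $E$ be the event that $j$ is played at most $n$ times. By Markov's inequality, $\mathbb P_0[E]\ge1/3$.

The event $E$ depends on the observations from arm $j$ only through the first $n$ of them. The Cauchy–Schwarz inequality, applied to their likelihood ratio, gives

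$$\mathbb P_j[E]\ge\mathbb P_0[E]^2(1-4\Delta^2)^n\ge\frac{\sqrt\delta}9\ge2\delta.$$

On $E$ we have $W\ge T/4$. For large $C$ we have $e^{-\Delta T/32}\le\delta$, so (2.3) proves the claim.

*Part 3.* By part 1 we may assume that $K$ exceeds a large absolute constant. Put

$$n=\Big\lceil\frac{800T}{NK}\Big\rceil,\qquad\Delta=\sqrt{\frac{\ln K}{8n}},\qquad\phi=10^{-5}.$$

Initially each pair is marked independently with probability $\phi$. A pair loses its mark after its $n$-th play. Call a context *good* if one of its arms is still marked at the end. We first show that each context is good with probability at least $0.98$.

The joint law of the marks and the play does not change if we draw in advance, for each pair, the list of its first $n$ observed losses. All later observations are fair coins. Given the lists, the initial marks are independent of each other and of the play.

Call a list *low* if at most half of its entries are ones. The lists are independent, and each is low with probability at least $1/2$. For a low list, the likelihood ratio of "marked" to "unmarked" is at least $(1-4\Delta^2)^{n/2}\ge K^{-1/2}$. Its pair is therefore initially marked with conditional probability at least $\phi K^{-1/2}$.

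With probability at least $0.99$, a given context is shown at most $100T/N$ times. In that case at most $K/8$ of its arms are played $n$ times or more. With probability at least $1-e^{-K/8}$, at least $K/4$ of its lists are low. On both events, at least $K/8$ arms have low lists and fewer than $n$ plays. So the context fails to be good with probability at most

$$0.01+e^{-K/8}+e^{-\phi\sqrt K/8}\le0.02.$$

For large $C$, each group $k$ satisfies $\sum_tB_{t,k}\ge\Delta T/2$ with probability at least $0.99$. By Markov's inequality, with probability at least $0.94$ half or more of all contexts are good and lie in such a group. A map $\sigma$ that selects surviving marks then saves at least $\Delta mT/4$ through the second term of the losses.

The learner's expected saving is at most $\Delta\phi n\,mNK\le801\phi\Delta mT$. Its saving thus exceeds $\Delta mT/8$ with probability at most $0.07$. Hence $\mathbb P[\mathbf R_T\ge\Delta mT/8]\ge0.87$. □

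**Theorem 2.2.** *There are absolute constants $c,C>0$ with the following property. Suppose that*

$$L,A\ge2,\qquad2L\le S\le A^{L/2},\qquad\delta\le1/400,\qquad T\ge CSA\ln(SA/\delta).$$

*Then there is an MDP with episodes of length $L$, with $A$ actions and at most $S$ non-terminal states, in which every learner has*

$$\mathbb P\Big[\mathbf R_T\ge c\sqrt{ST\big(LA+(L+A)\ln(1/\delta)\big)}\Big]\ge\delta$$

*for some oblivious environment. The same statement holds for adaptive environments with (2) in place of (1).*

*Proof.* It suffices to give an MDP for each term and then take the MDP of the largest term. Losses not specified below are zero. Put $N=\lfloor S/L\rfloor\ge2$.

*Uniform transitions.* Give each of the layers $1,\dots,L-1$ exactly $N$ states, and make all transitions uniform. A learner in this MDP is a learner in the $(L-1,N,A)$-game. Parts 1 and 3 of Lemma 2.4 give the terms $\sqrt{LSAT}$ and $\sqrt{LSAT\ln A}$.

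The other two MDPs start with a deterministic tree with $n\le S$ leaves. Its depth is $h=\lceil\log_An\rceil\le\lceil L/2\rceil\le L-1$, and its layer $k\le h$ has $\lceil n/A^{h-k}\rceil$ states.

*One wide layer.* Take $n=\lfloor S/4\rfloor$ and let all later layers be singletons. There are at most $2n+L\le S$ non-terminal states. Putting the losses on the pairs of layer $h$ gives a bandit with $nA\ge SA/8$ arms. Part 2 gives the term $\sqrt{SAT\ln(1/\delta)}$.

*Parallel paths.* Take $n=N$ and continue each leaf by its own path, which every action follows. There are at most $LN\le S$ non-terminal states. In each episode, give all pairs on a path the same loss. This is an $N$-armed bandit whose regret is multiplied by $L-h\ge L/3$. Parts 2 and 3 give the terms $\sqrt{LST\ln(1/\delta)}$ and $\sqrt{LST\ln(S/L)}$. □

# Chapter 3. Expected regret in a given MDP

Throughout this chapter the MDP is fixed and arbitrary.

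## 3.1 The upper bound

We centre the losses at $1/2$, as in Zimmert and Lattimore (2019). We also let the potential depend on the remaining time, as in the minimax strategies of Abernethy et al. (2008). Put $\beta_t=\sqrt{T-t+1}$ and, for $t<T$,

$$\eta_t=\frac1{\beta_{t+1}},\qquad\hat\ell_t(i)=\frac{\mathbf I_t(i)}{q_t(i)}\Big(\ell_t(i)-\frac12+\frac{\beta_t-\beta_{t+1}}{2\sqrt{q_t(i)}}\Big).\tag{3.1}$$

No update is made after episode $T$.

**Lemma 3.1.** *With (3.1), step 2 of Algorithm 1 is well defined. For $t<T$ and $u\in\Theta$,*

$$\mathbb E\big[\beta_{t+1}F(u,\tilde q_{t+1})\,\big|\,\mathbf h_{t-1}\big]\le\beta_tF(u,q_t)-\langle q_t-u,\ell_t\rangle.$$

*Proof.* Fix a pair $i$. Abbreviate $q=q_t(i)$, $\tilde q=\tilde q_{t+1}(i)$, $\beta=\beta_t$ and $\beta'=\beta_{t+1}$, and put

$$c=\ell_t(i)-\frac12,\qquad s=\frac{\beta-\beta'}{2\sqrt q},\qquad w=\frac{\beta'\sqrt q}2.$$

Since $q\le1$, we have $s^2+2sw\ge(\beta^2-\beta'^2)/4=1/4\ge c^2$. Hence $(w+s+c)(w+s-c)\ge w^2$, and both factors are positive.

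If $i$ is not visited, then $\tilde q=q$. If it is visited, then

$$\frac{\beta'}{2\sqrt{\tilde q}}=\frac{w+s+c}q>0,\qquad\frac{\beta'\sqrt{\tilde q}}2=\frac{w^2}{w+s+c}\le w+s-c.$$

A visit has conditional probability $q$, so the conditional expectations satisfy

$$\mathbb E\frac{\beta'}{2\sqrt{\tilde q}}=\frac\beta{2\sqrt q}+c,\qquad\mathbb E\frac{\beta'\sqrt{\tilde q}}2\le\frac{\beta\sqrt q}2-qc.$$

Multiply the first relation by $u(i)$, add the second, and sum over $i$. The centring cancels because $q_t$ and $u$ both have mass $L$. □

**Theorem 3.1.** *Run Algorithm 1 with (3.1). For every $T$, every adaptive environment and every policy $\pi$,*

$$\mathbb E[\mathbf R_T(\pi)]\le\Gamma\sqrt T\le\sqrt{LSAT}.$$

*Proof.* Let $u=q^\pi$. Summing Lemma 3.1 and using Proposition 1.2, we obtain

$$\mathbb E\sum_{t<T}\langle q_t-u,\ell_t\rangle\le\Gamma\sqrt T-\mathbb EF(u,q_T).$$

In the last episode, $\langle q_T-u,\ell_T\rangle\le L=\frac12\sum_i(u(i)+q_T(i))\le F(u,q_T)$. □

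## 3.2 Feasible directions

For the lower bound, the comparator will be the endpoint of a martingale in $\Theta$. Zimmert and Lattimore (2019) use the martingale of conditional means of the comparator to prove upper bounds. Here we construct one for which the potential argument is nearly tight.

We would like to move each coordinate independently, but the equations (1.1) forbid this. The next lemma shows that respecting them costs only $\sqrt{LS}$, whatever the transitions are.

**Lemma 3.2.** *Let $m\in\Theta$, $\varepsilon>0$ and $J=\{i:m_i\ge\varepsilon^2\}$. There are vectors $v_i\in\mathbb R^d$, for $i\in J$, that vanish outside $J$, solve the homogeneous form of (1.1), and satisfy*

$$|v_i(j)|\le\frac{m_j}\varepsilon,\qquad m_i\sum_{j\in J}\frac{v_i(j)^2}{m_j^{3/2}}\le v_i(i).\tag{3.2}$$

*Moreover, $G(m)=\sum_{i\in J}v_i(i)$ lies in $[0,d]$ and*

$$G(m)\ge\Psi(m)-\sqrt{LS}-\varepsilon d.\tag{3.3}$$

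*Proof.* Let $M$ be the $S\times d$ matrix of (1.1). Let $H$ be diagonal, with entries $m_i^{3/4}$ on $J$ and zero elsewhere. Let $Q$ be the orthogonal projection onto the kernel of $MH$. With $e_i$ the $i$-th unit vector, put $v_i=m_i^{-1/4}HQe_i$.

Then $Mv_i=0$, and $v_i(j)=m_i^{-1/4}m_j^{3/4}Q_{ji}$ for $j\in J$. The two inequalities (3.2) follow from $|Q_{ji}|\le1$ and $\sum_jQ_{ji}^2=Q_{ii}$. Also $v_i(i)=\sqrt{m_i}\,Q_{ii}\in[0,1]$.

The projection $I-Q$ has rank at most $S$, so $\sum_i(1-Q_{ii})^2\le\sum_i(1-Q_{ii})\le S$. By the Cauchy–Schwarz inequality, $\sum_i\sqrt{m_i}(1-Q_{ii})\le\sqrt{LS}$. The pairs outside $J$ contribute at most $\varepsilon d$ to $\Psi(m)$. This proves (3.3). □

## 3.3 One block of episodes

Fix a learner and let $\bar q_t=\mathbb E[\mathbf I_t|\mathbf h_{t-1}]$. This function of the history is determined by the learner, so an adaptive environment can use it.

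We describe the environment during a block of $n$ episodes. The block has a starting point $m\in\Theta$ and a step size $\eta>0$. We assume

$$\varepsilon\le\frac14,\qquad\sqrt n\ge\frac{2d}{\varepsilon^2},\qquad2\eta d\sqrt n\le\varepsilon^4.\tag{3.4}$$

At the start of the block, each pair $i\in J$ receives a fresh *deck* of $\lfloor nm_i\rfloor$ independent uniform signs. If a partial sum of the deck reaches absolute value $\lceil\sqrt n/\varepsilon\rceil$, the deck is cut off at that point. The other pairs receive empty decks. Let $Y_i$ be the sum of deck $i$, and put

$$m'=m+\eta\sum_{i\in J}Y_iv_i.$$

Note that $m'$ does not depend on the learner's actions.

Let $\zeta_t(i)$ be the top sign of deck $i$ at the start of episode $t$, or zero if the deck is empty. A sign is removed only when its pair is visited. With $\theta=\eta/\varepsilon\le\varepsilon$, the losses are

$$\ell_t(i)=\frac12-\frac{1-\theta}2\zeta_t(i)+\frac\theta2\,\mathbb I[\bar q_t(i)>m_i]\in[0,1].\tag{3.5}$$

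The point $m'$ profits from a sign in every episode until the learner has seen that sign. The last term in (3.5) charges a learner who tries to empty a deck early.

**Lemma 3.3.** *We have $m'\in\Theta$ and $\mathbb Em'=m$. Moreover,*

$$\mathbb E\Psi(m')\ge\Psi(m)-\frac{\eta^2n}8\big(G(m)+\varepsilon d\big).$$

*Proof.* The $Y_i$ are independent stopped random walks. They satisfy $\mathbb EY_i=0$, $\mathbb EY_i^2\le nm_i$ and $|Y_i|\le2\sqrt n/\varepsilon$. By (3.2) and (3.4),

$$|m'_j-m_j|\le\varepsilon^2m_j.\tag{3.6}$$

Thus $m'$ is non-negative. It satisfies (1.1) by Lemma 3.2.

For $|z|\le\varepsilon^2$, Taylor's theorem gives $\sqrt{1+z}\ge1+z/2-(1+\varepsilon)z^2/8$. Together with (3.2), this yields

$$\Psi(m)-\mathbb E\Psi(m')\le\frac{(1+\varepsilon)\eta^2}8\sum_{i\in J}nm_i\sum_{j\in J}\frac{v_i(j)^2}{m_j^{3/2}}\le\frac{(1+\varepsilon)\eta^2n}8G(m).$$

Finally, use $G(m)\le d$. □

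**Lemma 3.4.** *Conditionally on everything before the block,*

$$\mathbb E\sum_{t\text{ in the block}}\langle\mathbf I_t-m',\ell_t\rangle\ge\frac{\eta n}2\big(G(m)-4\varepsilon d\big).$$

*Proof.* Number the episodes of the block from $1$ to $n$. Let $\mathcal G_t$ be generated by everything before the block, the history before episode $t$, and the signs removed so far.

Given $\mathcal G_t$, the remaining signs of the uncut decks are independent and uniform. They are also independent of $\mathbf I_t$, whose conditional mean is $\bar q_t$. Whether a deck is empty is determined by $\mathcal G_t$. Since $\bar q_t$ and $m$ have the same mass,

$$\mathbb E\big[\langle\mathbf I_t-m,\ell_t\rangle\,\big|\,\mathcal G_t\big]=\frac\theta2\sum_i(\bar q_t(i)-m_i)^+.$$

By optional stopping, $\mathbb E[Y_i\zeta_t(j)|\mathcal G_t]$ equals one if $i=j$ and deck $i$ is not empty, and equals zero otherwise. Using (3.6) for the last term of (3.5), we get

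$$\mathbb E\big[\langle m-m',\ell_t\rangle\,\big|\,\mathcal G_t\big]\ge\frac{(1-\theta)\eta}2\sum_{i\in J}v_i(i)\,\mathbb I[\text{deck }i\text{ is not empty}]-\frac{\theta\varepsilon^2L}2.$$

Let $W_i=\sum_t(\bar q_t(i)-m_i)^+$. Let $Z_i$ be the number of episodes that start with deck $i$ empty. By (3.2), $\eta v_i(i)\le\theta m_i$. Hence the expectation in the lemma is at least

$$\frac{(1-\theta)\eta n}2G(m)-\frac{\eta n\varepsilon L}2-\frac\theta2\sum_{i\in J}\mathbb E[m_iZ_i-W_i].\tag{3.7}$$

It remains to bound the last sum. Put $M_i=\max_{t\le n}|\sum_{s\le t}(\mathbf I_s(i)-\bar q_s(i))|$. Doob's inequality gives $\mathbb EM_i\le\sqrt n$.

Suppose that deck $i$ was not cut off and $Z_i>0$. Then pair $i$ was visited at least $nm_i-1$ times in the first $n-Z_i$ episodes. The number of these visits is at most $(n-Z_i)m_i+W_i+M_i$. Therefore $m_iZ_i-W_i\le M_i+1$, and this also holds when $Z_i=0$.

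By Kolmogorov's inequality, a deck is cut off with probability at most $\varepsilon^2$. Using (3.4), we conclude that

$$\sum_{i\in J}\mathbb E[m_iZ_i-W_i]\le d(\sqrt n+1)+\varepsilon^2nL\le2\varepsilon^2nd.$$

Substitute this into (3.7), and use $\theta G(m)\le\varepsilon d$ and $L\le d$. □

## 3.4 The lower bound

**Theorem 3.2.** *For every episodic loop-free MDP and every $T$,*

$$V_T\ge\big(\Gamma-\sqrt{LS}\big)\sqrt T-25d^{9/7}T^{3/7}.$$

*Proof.* Put $\varepsilon=(12d^2/\sqrt T)^{1/7}$. Since $17\cdot12^{1/7}<25$, it suffices to prove

$$V_T\ge\big(\Gamma-\sqrt{LS}-17\varepsilon d\big)\sqrt T.$$

If $\varepsilon>1/4$, this follows from $V_T\ge0$ and $\Gamma\le d$. Otherwise let $n=\lceil4d^2/\varepsilon^4\rceil$. Then $\sqrt n\le3d/\varepsilon^2$ and $n\le\varepsilon^2T$.

Let $B$ be the largest integer with $T-Bn\ge\varepsilon^2T$. For $0\le k\le B$ put $\rho_k=\sqrt{T-kn}$ and $\eta_k=2/\rho_k$. Since $\eta_k\le2/(\varepsilon\sqrt T)$, each $\eta_k$ satisfies (3.4). We also have

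$$\frac{\eta_kn}6\le\rho_{k-1}-\rho_k\le\frac{\eta_kn}4\quad(1\le k\le B),\qquad\rho_B\le2\varepsilon\sqrt T.\tag{3.8}$$

Let $m^0$ maximize $\Psi$ on $\Theta$. For $k=1,\dots,B$, run a block with starting point $m^{k-1}$ and step size $\eta_k$, and call the resulting point $m^k$. After the last block all losses are zero.

The comparator is $u=m^B$. It depends only on the signs drawn by the environment. Once these are fixed, we have a deterministic adaptive environment and a fixed policy. So it is enough to bound the regret against $u$ on average over the signs.

Later decks use fresh signs, so the conditional mean of $u$ given everything up to the end of block $k$ is $m^k$. Put

$$g_k=\mathbb EG(m^{k-1})+\varepsilon d,\qquad f_k=\mathbb E\Psi(m^k)-\sqrt{LS}.$$

By Lemma 3.4, the expected regret $r_k$ against $u$ in block $k$ satisfies $r_k\ge\frac{\eta_kn}2(g_k-5\varepsilon d)$.

We have $g_k\ge0$, and (3.3) gives $f_{k-1}\le g_k$. Lemma 3.3 gives $f_{k-1}-f_k\le\eta_k^2ng_k/8$. Together with (3.8) and $\rho_k\eta_k=2$, these imply

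$$\begin{aligned}\rho_{k-1}f_{k-1}-\rho_kf_k&=(\rho_{k-1}-\rho_k)f_{k-1}+\rho_k(f_{k-1}-f_k)\\&\le\frac{\eta_kn}2g_k\\&\le r_k+15\varepsilon d(\rho_{k-1}-\rho_k).\end{aligned}$$

Sum over $k$. Since $\rho_0f_0=(\Gamma-\sqrt{LS})\sqrt T$ and $\rho_Bf_B\le2\varepsilon d\sqrt T$, the claim follows. □

**Corollary 3.1.** *For every transition function,*

$$1-\sqrt{\frac S{LA}}\le\liminf_{T\to\infty}\frac{V_T}{\Gamma\sqrt T}\le\limsup_{T\to\infty}\frac{V_T}{\Gamma\sqrt T}\le1.$$

*Proof.* Combine Theorems 3.1 and 3.2 with $\Gamma\ge L\sqrt A$. □

**Example 3.1.** Give each of the layers $1,\dots,L-1$ exactly $N$ states, and make all transitions uniform. Then

$$\Gamma=\sqrt A\big(1+(L-1)\sqrt N\big)\ge(1-1/L)\sqrt{LSA}.$$

Theorem 3.2 gives $\liminf_TV_T/\sqrt{LSAT}\ge1-1/L-1/\sqrt A$ for every $N$. Hence the constant one in the bound $\sqrt{LSAT}$ cannot be lowered for adaptive environments.

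## Conclusion

We determined the worst-case high-probability regret of episodic MDPs with bandit information up to absolute constants, in the range of Theorem 2.2, for both oblivious and adaptive environments. Separating the state noise from the action noise reduces the confidence term by a factor of order $\sqrt{\min\{L,A\}}$.

We also showed that, for every transition function, $V_T/\sqrt T$ is asymptotically within $\sqrt{LS}$ of the value $\Gamma$ of an explicit concave program. This lower bound is uninformative when $\Gamma\le\sqrt{LS}$, and it does not determine the leading constant for oblivious environments. We leave these two cases open.
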